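# Spurious Sparse Factors: Which Dates Does Sparse Asymptotic PCA Select in a Persistent Panel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which dates sparse asymptotic principal component analysis (APCA) selects when a large panel is dominated by persistent idiosyncratic series. If the increments of these series are nonnegatively correlated in the long run, the method selects a block at the start of the sample, a block at the end, or both. This holds for any volatility profile, so a turbulent period in mid-sample is passed over. For random walks we solve the problem exactly. The method reports one episode when the fraction of retained dates is below $\delta_*=0.1979\ldots$, and two equally long episodes when it is above. At $\delta_*$ every division between the two ends is optimal, and the estimated division has a random limit. Cross-sectional cross-validation does not expose the artifact, because the spurious factor fits held-out series as well as it fits the training series. The proofs rest on a comparison inequality for monotone functions, which yields a Perron–Frobenius theorem under an $\ell_0$-constraint.

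## 1 Introduction

Large panels in economics and finance are commonly summarized by a few latent factors estimated by principal components; see Connor and Korajczyk (1986) and Bai and Ng (2002), among others. To make such factors interpretable, Gao (2024) proposed sparse APCA, which allows a factor to be nonzero on only $s$ of the $T$ dates. The number $s$ is chosen by holding out part of the cross-section. The selected dates are then matched to news, and clusters of them are read as crises.

This reading invites a question. Which dates are selected when the series share nothing except persistence? The question matters for business-cycle analysis and monitoring, two uses that Gao (2024) suggests, since macroeconomic panels often contain stochastic trends and level shifts.

For ordinary principal components the corresponding answer is known. Onatski and Wang (2021) showed that a centered panel of unrelated random walks has leading factor $\cos(\pi t/T)$, which explains a share $6/\pi^2$ of the variance; see also Hamilton, Ma and Xi (2026). That result comes from diagonalizing one limiting operator. Under a sparsity constraint, the leading eigenvalue must also be maximized over all sets of dates. One might guess that the solution keeps the largest values of the cosine, giving equal blocks at the two ends. We show that this guess is wrong at the sparsity levels used by Gao (2024), namely 6.4% in the application and 10% in the simulations.

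The contributions of this paper are as follows. First, we prove that the selected dates form blocks at the ends of the sample whenever long-run increments are nonnegatively correlated. This covers heteroskedastic random walks, drifts, higher-order and fractional integration, and idiosyncratic level shifts. The result needs no relation between $N$ and $T$, and for fixed $T$ it holds date by date. Second, for random walks we obtain the dates, the factor and its explained variance at every sparsity level, and we locate a sharp transition from one episode to two. The leading cosine of Onatski and Wang (2021) is the endpoint $s=T$ of this family. Third, we show that cross-sectional cross-validation endorses the spurious factor, even though two halves of the cross-section may choose opposite ends of the sample.

Several ideas have precedents. Applying Perron–Frobenius theory to increments to show that an eigenvector is monotone is used in seriation (Atkins, Boman and Hendrickson, 1998). The extension to the $\ell_0$-constrained problem needs our Lemma 1. Treating sparse PCA as the maximization of a convex function follows Journée et al. (2010). Optimizing an eigenvalue over sets goes back to Krein (1955). Symmetry breaking occurs in $L^q$ Wirtinger inequalities (Dacorogna, Gangbo and Subía, 1992), and a transition with a continuum of optimizers occurs in a Robin eigenvalue problem (Lamboley et al., 2016). To our knowledge, the problem treated here has not been solved before.

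Section 2 describes the model and the estimator. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. Examples and all proofs are in the Supplement.

**Notation:** For matrices and operators, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius (Hilbert–Schmidt) norms. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $|A|$ for cardinality or Lebesgue measure, $\triangle$ for symmetric difference, and $x_+=\max(x,0)$. A prime denotes a transpose or a derivative.

## 2 Model and Methodology

### 2.1 Model Setup

The $T\times N$ panel is
$$\mathbf X=\boldsymbol\Xi\boldsymbol\Psi'+\mathbf W. \tag{1}$$
The columns $(\xi_{j,1},\dots,\xi_{j,T})'$ of $\boldsymbol\Xi$ are independent persistent series. The nonrandom $N\times N$ matrix $\boldsymbol\Psi$ spreads them over the cross-section. The remainder $\mathbf W$ may contain levels, stationary noise and genuine factors.

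As in the application of Gao (2024), each series is centered, so we may take $\xi_{j,1}=0$. Let $\sigma_T$ be the scale of the $\xi_{j,t}$, for instance $\sqrt T$ for random walks. Put
$$\mathbf M=\mathbf I_T-\frac{\mathbf 1\mathbf 1'}{T},\qquad \mathbf S=\frac{\mathbf M\mathbf X\mathbf X'\mathbf M}{NT},\qquad \boldsymbol\Omega=\boldsymbol\Psi'\boldsymbol\Psi,\qquad \kappa=\frac{\sigma_T^2\operatorname{tr}\boldsymbol\Omega}{N}.$$

### 2.2 Sparse APCA

The leading sparse factor is $\sqrt T\,\widehat{\mathbf v}$, where
$$\widehat{\mathbf v}\in\arg\max\{\mathbf v'\mathbf S\mathbf v:\ \mathbf v'\mathbf v=1,\ \|\mathbf v\|_0\le s\}. \tag{2}$$
Ties are broken at random. The support $\widehat{\mathcal A}$ of $\widehat{\mathbf v}$ is the set of selected dates. In practice (2) is approximated by the truncated power method of Yuan and Zhang (2013). Each step multiplies by $\mathbf S$, keeps the $s$ entries of largest magnitude, and normalizes.

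An *end set* is a set of the form
$$\mathcal E_j=\{1,\dots,j\}\cup\{T-s+j+1,\dots,T\},\qquad 0\le j\le s .$$
Let $\widehat\jmath$ minimize $|\widehat{\mathcal A}\triangle\mathcal E_j|$, and put $\widehat a=\widehat\jmath/T$.

We identify $\mathbf v\in\mathbb R^T$ with the step function $\sqrt T\,v_{\lceil Tx\rceil}$ on $(0,1)$. This is an isometry, and it turns matrices into integral operators. The end sets of measure $\delta$ in $(0,1)$ are $A_a=(0,a)\cup(1-\delta+a,1)$, for $0\le a\le\delta$.

### 2.3 Cross-Sectional Cross-Validation

Split the series at random into groups of sizes $N_1\asymp N_2\asymp N$. Form $\mathbf S_1$ and $\mathbf S_2$ from the two groups in the same way as $\mathbf S$, dividing by $N_1T$ and $N_2T$. Let $\widehat{\mathbf v}_{1,s}$ solve (2) for $\mathbf S_1$. The testing error and the selection rule of Gao (2024) are
$$R(s)=\operatorname{tr}\mathbf S_2-\widehat{\mathbf v}_{1,s}'\mathbf S_2\widehat{\mathbf v}_{1,s},\qquad \widehat s\in\arg\min_{c_1T\le s\le c_2T}\{R(s)+\gamma_{NT}\,s/T\}, \tag{3}$$
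where $0<c_1<c_2<1$ and $\gamma_{NT}\to0$. We set $R(0)=\operatorname{tr}\mathbf S_2$.

## 3 Theoretical Properties

Throughout, $N\to\infty$, and $T$ is either fixed or tends to infinity at an arbitrary rate.

**Assumption 1.** The columns of $\boldsymbol\Xi$ are independent with mean zero, and $E\xi_{j,t}^4\le C\sigma_T^4$.

**Assumption 2.** $\|\boldsymbol\Omega\|_F/\operatorname{tr}\boldsymbol\Omega\to0$ and $\|\mathbf M\mathbf W\|_2^2=o_p(NT\kappa)$.

**Assumption 3.** There is a finite nonnegative measure $\Gamma$ on $(0,1)^2$ such that, for almost all $(x,z)$,
$$\frac{\sum_j\Omega_{jj}\,E(\xi_{j,\lceil Tx\rceil}\,\xi_{j,\lceil Tz\rceil})}{\sigma_T^2\operatorname{tr}\boldsymbol\Omega}\longrightarrow G(x,z):=\Gamma\big((0,x)\times(0,z)\big).$$
If $T\to\infty$, then $\Gamma(I\times I)>0$ for every open interval $I$. If $T$ is fixed, then $\Gamma$ is carried by the points $(t/T,t'/T)$ and charges those with $1\le t=t'<T$.

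The first part of Assumption 2 says that the effective rank of $\boldsymbol\Omega$ diverges, as in Onatski and Wang (2021). It rules out a dominant common trend. In Assumption 3, $\Gamma(I\times J)$ is the limiting covariance of the increments over $I$ and $J$. For fixed $T$, the assumption says that first differences have, on average over the panel, positive variances and nonnegative covariances. For $T\to\infty$ it restricts only the long run, so negative short-run autocorrelation is allowed.

Let $K$ be the integral operator with kernel
$$K(x,z)=G(x,z)-\int G(x,\cdot)-\int G(\cdot,z)+\iint G .$$
Let $\mathcal V_\delta$ be the set of unit vectors of $L^2(0,1)$ that vanish outside a set of measure $\delta$. The limiting version of (2) is
$$\mu(\delta)=\max_{v\in\mathcal V_\delta}\langle v,Kv\rangle . \tag{4}$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If $T$ is fixed and $1\le s<T$, then $P(\widehat{\mathcal A}\text{ is an end set})\to1$.*

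*(ii) If $T\to\infty$ and $s/T\to\delta\in(0,1)$, then $|\widehat{\mathcal A}\triangle\mathcal E_{\widehat\jmath}|=o_p(T)$.*

*(iii) In case (ii), suppose that $G$ is continuous and $K(0,0)+2K(0,1)+K(1,1)>0$. Then there is $\delta_0>0$, depending only on $\Gamma$, such that $\min(\widehat a,\delta-\widehat a)\to_p0$ whenever $\delta<\delta_0$.*

*Parts (i) and (ii) also hold for the output of any fixed positive number of truncated power steps started from the first ordinary principal component.*

**Remark 1.** (i) The variances of the increments may follow any positive profile. However large a burst of volatility inside $(\delta T,(1-\delta)T)$, a vanishing fraction of its dates is selected.

(ii) Part (iii) says that a sufficiently sparse factor consists of a single episode. Its condition fails only if the centered limiting series takes exactly opposite values at the two ends, as a pure linear trend does.

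(iii) The sign condition on $\Gamma$ cannot simply be dropped. White noise has negatively correlated increments. With $s=1$ and fixed $T\ge3$, the method then selects the date of highest variance, wherever it lies.

We next consider the *random walk case* $G(x,z)=\min(x,z)$. Let $\delta_*=0.1979\ldots$ be the unique root in $(0,1)$ of
$$\frac{\sqrt3\,\delta}{(1-\delta)^{3/2}}=\arctan\sqrt{\frac{1-\delta}{3}} . \tag{5}$$

**Theorem 2.** *Let Assumptions 1–3 hold with $G(x,z)=\min(x,z)$, and let $T\to\infty$ and $s/T\to\delta\in(0,1)$. Put $L=1-\delta$. Then $\widehat{\mathbf v}'\mathbf S\widehat{\mathbf v}/\kappa\to_p\mu(\delta)=k^{-2}$, and the $L^2$ distance from $\widehat{\mathbf v}$ to the set of maximizers of (4) tends to zero in probability. The number $k$ and the maximizers are as follows.*

*(i) If $\delta<\delta_*$, then $k$ is the unique root in $(0,\pi/\delta)$ of*
$$kL^2\cot(k\delta)+1+L=k^2L^3/3. \tag{6}$$
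*Up to sign and normalization, the maximizers are*
$$\Big\{\cos(kx)+\frac{\sin(k\delta)}{kL}\Big\}\,1\{x<\delta\}$$
*and its reflection about $1/2$. In particular, $\min(\widehat a,\delta-\widehat a)\to_p0$.*

*(ii) If $\delta>\delta_*$, then $k$ is the unique root in $(0,\pi/\delta)$ of*
$$kL\tan(k\delta/2)=2. \tag{7}$$
*Up to sign and normalization, the only maximizer is*
$$\cos(kx)\,1\{x<\delta/2\}-\cos(k(1-x))\,1\{x>1-\delta/2\}.$$
*In particular, $\widehat a\to_p\delta/2$.*

*(iii) If $\delta=\delta_*$, then $k^2=12/L^3$. Every end set $A_a$, $0\le a\le\delta_*$, supports a maximizer $v_a$, unique up to sign, and there are no other maximizers.*

**Remark 2.** Equivalently, Theorem 2 gives the best constant $\mu(\delta)$ and all cases of equality in
$$\int_Au^2\le\mu(\delta)\int_0^1(u')^2,\qquad \int_0^1u=0,\quad |A|=\delta .$$
As $\delta\to1$, (7) gives $k\to\pi$, and we recover the cosine of Onatski and Wang (2021).

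The next theorem shows that holding out series offers no protection.

**Theorem 3.** *Let Assumptions 1–3 hold and $T\to\infty$. Uniformly over $c_1T\le s\le c_2T$,*
$$\frac{R(0)-R(s)}{\kappa}=\frac{\widehat{\mathbf v}_{1,s}'\mathbf S_1\widehat{\mathbf v}_{1,s}}{\kappa}+o_p(1)=\mu(s/T)+o_p(1).$$
*The function $\mu$ is strictly increasing. If $\gamma_{NT}=o(\kappa)$, then $\widehat s/T\to_pc_2$.*

Finally, we describe how sampling noise chooses among several maximizers.

**Theorem 4.** *Suppose that $\mathbf X$ consists of $N$ independent random walks with i.i.d. standard normal increments, and $T\to\infty$.*

*(i) If $s/T\to\delta\in(0,\delta_*)$, then $\widehat a$ converges in distribution to the uniform law on the two points $\{0,\delta\}$.*

*(ii) If $s=\lfloor\delta_*T\rfloor$ and $N=o(T^2)$, then*
$$\widehat a\longrightarrow_d\arg\max_{0\le a\le\delta_*}Z(a),$$
*where $Z$ is a continuous centered Gaussian process with covariance $2\langle v_{a_1},Kv_{a_2}\rangle^2$. The maximizer is almost surely unique, and its law has support $[0,\delta_*]$.*

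**Remark 3.** Apply part (i) to the two groups of Section 2.3. They are independent, so they select opposite ends of the sample with probability tending to $1/2$. By Theorem 3, each group nevertheless validates the factor of the other with no asymptotic loss of fit. A small testing error therefore does not show that the selected dates are reproducible.

## 4 Numerical Illustration

Table 1 evaluates the formulas of Theorem 2; no simulation is involved. Its last column, $\pi^2/k^2$, is the limiting variance explained by the sparse factor relative to the first ordinary principal component.

**Table 1.** The spurious sparse factor in the random walk case.

| $\delta$ | Selected dates | $k$ | Relative variance |
|---|---|---|---|
| $211/3273$ | one end | 7.29 | 0.186 |
| $0.1$ | one end | 6.08 | 0.267 |
| $\delta_*$ | any end set | 4.82 | 0.424 |
| $0.5$ | both ends equally | 3.44 | 0.833 |
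| $1$ | all dates | $\pi$ | 1 |

Consider an analyst who monitors a large panel of independent Gaussian random walks. With $\delta=0.1$, the analyst finds a systemic episode in progress about half of the time. With $\delta>\delta_*$, this happens with probability tending to one.

These results do not call the stock market findings of Gao (2024) into question. Daily returns are not persistent, and the main clusters reported there lie in the interior of the sample.

## 5 Conclusion

In a persistent panel, sparse APCA produces contiguous episodes that validate on held-out series, but their position is set by the sample window. Dates concentrated at the ends should therefore be checked, for example by moving the window or by differencing as in Bai and Ng (2004). Our analysis concerns the leading factor of centered data. It does not cover deflated factors, detrended data, mean-reverting near-unit roots, or arbitrary starting vectors for the truncated power method.

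## Supplementary Material

### A Examples of Persistent Panels

In these examples $T\to\infty$, and the columns of $\boldsymbol\Xi$ are i.i.d. and built from independent innovations with bounded fourth moments.

(i) *Unit roots.* For an ARIMA$(p,1,q)$ series with long-run variance one, $\sigma_T=\sqrt T$ and $G(x,z)=\min(x,z)$. Suppose that only $N_0$ of the series contain such a component, independently of one another. Then $\kappa=TN_0/N$. Strong stationary factors give $\|\mathbf M\mathbf W\|_2^2=O_p(NT)$. They are ignored as soon as $N_0\to\infty$ and $TN_0/N\to\infty$, even if they are truly sparse over time.

(ii) *Changing volatility and drift.* If the increments are independent with variance $\omega(t/T)$, for a positive continuous $\omega$, then $\Gamma$ is the measure $\omega(x)dx$ on the diagonal. Independent mean-zero drifts of order $T^{-1/2}$ add a multiple of Lebesgue measure on the square.

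(iii) *Stronger persistence.* For fractional Brownian motion with Hurst index $H>1/2$, $\Gamma$ has density proportional to $|x-z|^{2H-2}$. For an integrated random walk it has density $\min(x,z)$.

(iv) *Level shifts.* Let each series be i.i.d. noise plus one shift of mean zero and variance one, at its own uniformly distributed date. Put the noise in $\mathbf W$. Then $\sigma_T=\kappa=1$, $\|\mathbf W\|_2^2=O_p(N+T)$ and $G(x,z)=\min(x,z)$. Theorem 2 applies although no series has a unit root.

### B Mathematical Proofs

For $u\in L^2(0,1)$ and $0<\delta\le1$, let $\|u\|_{(\delta)}=\max_{v\in\mathcal V_\delta}\langle v,u\rangle$. Then
$$\|u\|_{(\delta)}^2=\max_{|A|=\delta}\int_Au^2=\min_{\tau\ge0}\Big\{\delta\tau+\int(u^2-\tau)_+\Big\}. \tag{S.1}$$
The minimum is attained at an upper $\delta$-quantile of $u^2$. We call a maximizing set $A$ a *top set* of $u$.

The operator $K$ is compact, and it is positive semidefinite because it is a limit of covariance operators. Exchanging two suprema gives $\mu(\delta)=\max_{\|w\|\le1}\|K^{1/2}w\|_{(\delta)}^2$, so the maximum in (4) is attained. The same formula gives $\mu(\delta_1)\le\mu(\delta_2)\le(\delta_2/\delta_1)\mu(\delta_1)$ for $\delta_1<\delta_2$, so $\mu$ is continuous. Since the kernel is bounded, $\mu(\delta)\le C\delta$.

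For a finite signed measure $\nu$ on $(0,1)$, let $U\nu$ be the function $x\mapsto\nu((0,x))$ minus its integral. For $v\in L^2$, put $y_v(x)=\int_x^1(v-\int v)$. For a bounded function $y$, let $\Gamma y$ be the measure $B\mapsto\int_{B\times(0,1)}y(z)\,d\Gamma(x,z)$. Write $[y_1,y_2]=\iint y_1(x)y_2(z)\,d\Gamma$. By Fubini's theorem,
$$\langle v,U\nu\rangle=\int y_v\,d\nu,\qquad Kv=U(\Gamma y_v),\qquad \langle w,Kv\rangle=[y_w,y_v]. \tag{S.2}$$
The functions $y_v$ make up $H_0^1(0,1)$. Thus $[\cdot,\cdot]$ is positive semidefinite on this space, which is closed under taking absolute values. When $T$ is fixed, $Kv$ is a step function, and "strictly monotone" refers to its $T$ values.

We begin with four lemmas.

**Lemma 1.** *Let $g$ and $h$ be bounded nondecreasing functions on $(0,1)$ with integral zero. Then $\|g-h\|_{(\delta)}\le\|g+h\|_{(\delta)}$, and equality holds only if $g=0$ or $h=0$.*

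When $g-h$ is also monotone, the weak inequality follows from the classical relation between the dispersive and convex orders (Shaked and Shanthikumar, 2007, Section 3.B). We need it without that restriction.

**Proof.** Assume that neither function is zero. Then both are negative near 0 and positive near 1. Let $\tau$ attain the minimum in (S.1) for $g+h$, and define
$$D(\alpha,\beta)=((\alpha+\beta)^2-\tau)_+-((\alpha-\beta)^2-\tau)_+ .$$
This function is odd in each argument. For $\alpha,\beta>0$ it equals $\min\{4\alpha\beta,((\alpha+\beta)^2-\tau)_+\}$.

*Step 1.* If $0<\alpha_1\le\alpha_2$ and $0<\beta_1\le\beta_2$, then
$$\frac{D(\alpha_1,\beta_1)}{\sqrt{\alpha_1\beta_1}}\le\frac{D(\alpha_2,\beta_2)}{\sqrt{\alpha_2\beta_2}},\qquad \frac{D(\alpha_1,\beta_1)}{\alpha_1\beta_1}\le\frac{2D(\alpha_2,\beta_2)}{\alpha_2\beta_2}. \tag{S.3}$$
By symmetry, the first inequality follows if $\beta\,\partial_\beta D\ge D/2$ on each smooth piece. This is clear where $D=0$ or $D=4\alpha\beta$. Elsewhere, $\beta\,\partial_\beta D=2\beta(\alpha+\beta)\ge2\alpha\beta\ge D/2$.

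For the second inequality, let $\theta=D/(4\alpha\beta)\in[0,1]$. The function
$$\min(\theta,1/2)=\Big(\frac12-\frac{(\tau-\alpha^2-\beta^2)_+}{4\alpha\beta}\Big)_+$$
is nondecreasing in each argument and lies between $\theta/2$ and $\theta$. This proves (S.3).

*Step 2.* Let $J=\{gh<0\}$. We construct a constant $D_0\ge0$ and a function $\ell$ with $\int\ell=0$ such that
$$D(g,h)+\tfrac12D_0\ell\ge0,\quad\text{with strict inequality wherever }D(g,h)>0. \tag{S.4}$$
If $J$ is empty, take $D_0=0$ and $\ell=0$. Otherwise, monotonicity allows only one of the two sign patterns on $J$. We may therefore assume that $J$ is the interval $\{g>0>h\}$. Put
$$g_0=\sup_Jg,\qquad h_0=\sup_J(-h),\qquad D_0=D(g_0,h_0),\qquad \ell=g/g_0-h/h_0 .$$

On $J$ we have $|g|\le g_0$ and $|h|\le h_0$. The first inequality in (S.3) and the arithmetic–geometric mean inequality give
$$0\le -D(g,h)\le D_0\sqrt{|gh|/(g_0h_0)}\le\tfrac12D_0\ell .$$

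To the right of $J$ we have $g\ge g_0$ and $h\ge0$. To its left we have $g\le0$ and $h\le-h_0$. In both regions $D(g,h)\ge0$, so (S.4) holds where $\ell\ge0$. Where $\ell<0$, these sign conditions imply
$$|g|\ge g_0,\qquad |h|\ge h_0,\qquad |g+h|>g_0+h_0,\qquad |\ell|<|gh|/(g_0h_0). \tag{S.5}$$
The second inequality in (S.3) then gives $D(g,h)\ge\frac12D_0|gh|/(g_0h_0)\ge\frac12D_0|\ell|$. The last inequality is strict if $D_0>0$. This proves (S.4).

*Step 3.* Let $B=\sup|g+h|$. Suppose first that $\tau<B^2$. Near one endpoint we have $gh>0$ and $(g+h)^2>\tau$, so $D(g,h)>0$ there. Integrating (S.4) gives $\int D(g,h)>0$, and (S.1) gives the strict inequality.

Now suppose that $\tau\ge B^2$, so that $\|g+h\|_{(\delta)}^2\ge\delta B^2$. It suffices to show that $|g-h|<B$ almost everywhere. Outside $J$ we have $|g-h|\le\max(|g|,|h|)<B$, because $B\ge\sup g+\sup h$ and $B\ge|\inf g|+|\inf h|$. If $|J|>0$, then $\ell>0$ on $J$ forces $\ell<0$ somewhere. By (S.5), $B>g_0+h_0$, and $g_0+h_0\ge|g-h|$ on $J$. $\Box$

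**Lemma 2.** *(a) If $v$ is nondecreasing and nonconstant, then $Kv$ is strictly increasing.*

*(b) If $v$ attains (4), then $u=Kv$ is strictly monotone, $\|u\|_{(\delta)}=\mu(\delta)$, and $v=u1_A/\mu(\delta)$ for a top set $A$ of $u$.*

**Proof.** (a) The function $y_v$ is concave, is not identically zero, and vanishes at 0 and 1. Hence it is positive on $(0,1)$. The claim follows from (S.2) and Assumption 3. This also shows that $\mu=\mu(\delta)>0$.

(b) Put $y=y_v$, $\nu=\Gamma|y|$ and $\rho=[|y|,|y|]$. Since $\Gamma\ge0$, we have $\nu\ge0$ and $\rho\ge[y,y]=\mu$. Let $g=U(1_{\{y\ge0\}}\nu)$ and $h=U(1_{\{y<0\}}\nu)$. By (S.2), Lemma 1 and the Cauchy–Schwarz inequality,
$$\rho=\langle v,g-h\rangle\le\|g-h\|_{(\delta)}\le\|g+h\|_{(\delta)}=\max_{w\in\mathcal V_\delta}[y_w,|y|]\le\sqrt{\mu\rho}\le\rho .$$
Equality holds throughout. Hence $\rho=\mu$, and by Lemma 1 one of $g$ and $h$ is zero. It follows that $[y,|y|]=\langle v,g+h\rangle=\pm\mu$, so $y\mp|y|$ is a null vector of $[\cdot,\cdot]$. Therefore $u=\pm U\nu$ is monotone and $\|u\|_{(\delta)}=\mu$. Since also $\langle v,u\rangle=\mu$, we have $v=u1_A/\mu$ for a top set $A$.

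For strictness, assume that $u$ is nondecreasing. Move $A\cap\{u<0\}$ to the left end of the interval and $A\cap\{u\ge0\}$ to the right end, preserving their measures. The result is another top set $\widetilde A$. The function $w=u1_{\widetilde A}/\mu$ is nondecreasing and lies in $\mathcal V_\delta$. It is nonconstant, because $\langle w,u\rangle=\mu$ and $\int u=0$. Now
$$\langle w-v,K(w-v)\rangle\le\mu-2\mu+\mu=0 .$$
Thus $u=Kw$, and (a) applies. $\Box$

**Lemma 3.** *Consider the case $T\to\infty$ of Assumption 3. Let $v_n\in\mathcal V_{\delta_n}$ have support $B_n$, where $\delta_n\to\delta\in(0,1]$.*

*(a) Suppose that $u$ is strictly monotone and $\langle v_n,u\rangle\to\|u\|_{(\delta)}$. Then the top set $A$ of $u$ is an end set, unique up to null sets, and $|B_n\triangle A|\to0$. Moreover $v_n\to u1_A/\|u1_A\|$, which is monotone.*

*(b) Suppose that $\langle v_n,Kv_n\rangle\to\mu(\delta)$. Then every subsequence has a further subsequence along which $v_n$ converges to a maximizer of (4), and $B_n$ converges in measure to its support, an end set.*

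**Proof.** (a) The level sets of $u^2$ are null, so $A=\{u^2>\tau\}$ for some $\tau\ge0$. This is an end set, and $u1_A$ is monotone. Since $\int_{B_n}u^2\ge\langle v_n,u\rangle^2$,
$$\int_{A\triangle B_n}|u^2-\tau|\le\|u\|_{(\delta)}^2-\langle v_n,u\rangle^2+\tau(\delta_n-\delta)\to0 .$$
Hence $|A\triangle B_n|\to0$. It follows that $\langle v_n,u1_A\rangle\to\|u1_A\|$, which gives the convergence of $v_n$.

(b) Pass to a weakly convergent subsequence with limit $v$, and put $u=Kv$. Compactness of $K$ gives $\langle v_n,u\rangle\to\langle v,Kv\rangle=\mu(\delta)$. Hence $\|u\|_{(\delta)}\ge\mu(\delta)$. Choose $w\in\mathcal V_\delta$ with $\langle w,u\rangle=\|u\|_{(\delta)}$. Then $\langle w-v,K(w-v)\rangle\le0$, so $Kw=u$ and $w$ is a maximizer. Apply Lemma 2(b) and part (a). $\Box$

**Lemma 4.** *Under Assumptions 1–3, $\|\mathbf S/\kappa-K\|_2\to_p0$. The same holds for $\mathbf S_1$ and $\mathbf S_2$.*

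**Proof.** Let $\boldsymbol\eta_j$ be the $j$th column of $\mathbf M\boldsymbol\Xi/(\sqrt T\sigma_T)$, so that $E\|\boldsymbol\eta_j\|^4\le C$. If $\mathbf W=\mathbf 0$, then
$$\mathbf S/\kappa=\sum_{j,l}\Omega_{jl}\boldsymbol\eta_j\boldsymbol\eta_l'/\operatorname{tr}\boldsymbol\Omega .$$
Terms belonging to different unordered pairs $\{j,l\}$ are uncorrelated. Therefore
$$E\|\mathbf S-E\mathbf S\|_F^2/\kappa^2\le C\|\boldsymbol\Omega\|_F^2/(\operatorname{tr}\boldsymbol\Omega)^2\to0. \tag{S.6}$$
Assumption 3 and bounded convergence give $\|E\mathbf S/\kappa-K\|_F\to0$. By Assumption 2, including $\mathbf W$ changes $\mathbf S/\kappa$ by $o_p(1)$ in operator norm.

Now let $I$ be a random group of series, and let $\boldsymbol\psi_i'$ be the $i$th row of $\boldsymbol\Psi$. Again we may take $\mathbf W=\mathbf 0$. The matrix $\boldsymbol\Omega$ is replaced by $\sum_{i\in I}\boldsymbol\psi_i\boldsymbol\psi_i'$, whose Frobenius norm is no larger. Hence (S.6) holds conditionally on $I$. The conditional mean is $(N/|I|)\sum_{i\in I}\mathbf H_i$, where
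$$\mathbf H_i=\sum_j\psi_{ij}^2E(\boldsymbol\eta_j\boldsymbol\eta_j')/\operatorname{tr}\boldsymbol\Omega .$$
Under sampling without replacement, this has mean $E\mathbf S/\kappa$. Its mean squared deviation is at most
$$C\sum_i\|\mathbf H_i\|_F^2\le C\sum_i\|\boldsymbol\psi_i\|^4/(\operatorname{tr}\boldsymbol\Omega)^2\le C\|\boldsymbol\Omega\|_F^2/(\operatorname{tr}\boldsymbol\Omega)^2\to0.\qquad\Box$$

**Proof of Theorem 1.** By passing to subsequences, we may assume that Lemma 4 holds almost surely and argue along a sample path.

(i) Take $\delta=s/T$, and let $v$ attain (4). The step function $u=Kv$ has a top set made of $s$ whole cells. The corresponding $w\in\mathcal V_\delta$ satisfies $\langle w,Kv\rangle=\mu(\delta)$, so it is also a maximizer. Hence the maximum of (4) is attained among $s$-sparse vectors, and Lemma 2(b) applies to every limit point of $\widehat{\mathbf v}$.

For $s<T$, the $s$ entries of largest magnitude of a strictly monotone vector are nonzero and form an end set. Thus every limit point has exactly $s$ nonzero entries, on an end set. Any $s$-sparse vector close enough to it has the same support.

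(ii) A maximizer of (4) is supported on an end set, by Lemmas 2(b) and 3(a). It is therefore an $L^2$ limit of unit step functions with at most $s$ nonzero cells. Optimality of $\widehat{\mathbf v}$, Lemma 4 and continuity of $\mu$ give
$$\langle\widehat{\mathbf v},K\widehat{\mathbf v}\rangle\to\mu(\delta),\qquad \widehat{\mathbf v}'\mathbf S\widehat{\mathbf v}/\kappa\to\mu(\delta). \tag{S.7}$$
Now apply Lemma 3(b).

(iii) By Lemma 3(b), it suffices to exclude maximizers with two nonempty blocks when $\delta$ is small. Write $K(x,z)=\langle\phi_x,\phi_z\rangle$ for a continuous curve $\phi$ in a Hilbert space. Put $m=\max(\|\phi_0\|,\|\phi_1\|)$. Normalized indicators of end intervals show that $\liminf_{\delta\to0}\mu(\delta)/\delta\ge m^2$.

Suppose that two-block maximizers $v_n$ exist for some $\delta_n\to0$. Put $u_n=Kv_n/\sqrt{\mu(\delta_n)}$, with the sign chosen so that it increases. Then $u_n(x)=\langle\phi_x,w_n\rangle$ for a unit vector $w_n$, so the $u_n$ are equicontinuous. Also $\|u_n\|_{(\delta_n)}^2=\mu(\delta_n)$.

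At the inner endpoints of the two blocks, $u_n$ takes opposite values. Hence $u_n(0)+u_n(1)\to0$ and $u_n(1)^2-\mu(\delta_n)/\delta_n\to0$. It follows that $\|\phi_1-\phi_0\|\ge2m$. The parallelogram identity then gives $\phi_0+\phi_1=0$, contrary to the hypothesis.

Finally, consider the truncated power method. Its starting vector solves (2) with $s=T$. By Lemma 2(b), it converges along subsequences to a monotone nonconstant function. Suppose that some iterate converges to such a function $v$. Its product with $\mathbf S/\kappa$ then converges to $Kv$, which is strictly monotone by Lemma 2(a).

If $T\to\infty$, Lemma 3(a) applies to the next iterate. If $T$ is fixed, the product is eventually strictly monotone, so its truncation is monotone and has an end set as its support. In both cases the limit points of the next iterate are monotone and nonconstant. Induction completes the proof. $\Box$

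**Proof of Theorem 2.** The convergence statements follow from (S.7) and Lemma 3(b) once the maximizers are known. By Lemmas 2 and 3, we need only compare the end sets $A=A_a$. Put $b=\delta-a$.

*Step 1: the eigenvalue equation.* Here $\Gamma$ is Lebesgue measure on the diagonal, so $(Kv)'=y_v$. Hence $k^{-2}$ is an eigenvalue of $1_AK1_A$, with eigenfunction $u1_A$, exactly when there is a nonzero $C^1$ solution of
$$-u''=k^2(u1_A-m),\qquad u'(0)=u'(1)=0,\qquad \int_0^1u=0 .$$
Here $m$ is a constant, and integrating the equation shows that $m=\int_Au$.

A solution equals $m+\alpha\cos(kx)$ on $[0,a]$ and $m+\beta\cos(k(1-x))$ on $[1-b,1]$. In between it is a quadratic with second derivative $k^2m$. Matching slopes, matching values, and imposing $\int u=0$ give
$$\begin{aligned}
\alpha\sin ka+\beta\sin kb&=kLm,\\
\beta\cos kb-\alpha\cos ka&=\tfrac12kL(\beta\sin kb-\alpha\sin ka),\\
\tfrac12L(\alpha\cos ka+\beta\cos kb)&=-m(1+L-k^2L^3/12).
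\end{aligned}$$
Put $p=kL/2$ and $q=(1+L-k^2L^3/12)/(pL)$. Eliminating $m$ leaves
$$\begin{aligned}
\alpha(\cos ka-p\sin ka)-\beta(\cos kb-p\sin kb)&=0,\\
\alpha(\cos ka+q\sin ka)+\beta(\cos kb+q\sin kb)&=0.
\end{aligned} \tag{S.8}$$
Since $1-pq=(k^2L^3-12)/(12L)$, the determinant of this system is
$$\Delta(k,a)=(1+pq)\cos k\delta+(q-p)\sin k\delta+\frac{k^2L^3-12}{12L}\cos\big(k(2a-\delta)\big). \tag{S.9}$$
Only the last term depends on $a$.

*Step 2: the optimal division.* We have $\Delta(k,a)\to2/L^2>0$ as $k\downarrow0$. Also,
$$\Delta(k,\delta/2)=2\Big(\cos\frac{k\delta}2-p\sin\frac{k\delta}2\Big)\Big(\cos\frac{k\delta}2+q\sin\frac{k\delta}2\Big), \tag{S.10}$$
and the first factor has a zero in $(0,\pi/\delta)$.

From now on let $k=\mu(\delta)^{-1/2}$. This is the smallest positive zero of any of the functions $\Delta(\cdot,a)$, so $k\delta<\pi$. Moreover, $\Delta(k,a)\ge0$ for all $a$, with equality exactly when $A_a$ is optimal. Thus the optimal values of $a$ are the minimizers of $\Delta(k,\cdot)$.

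Since $k\delta<\pi$, the last cosine in (S.9) is strictly decreasing in $|2a-\delta|\in[0,\delta]$. The set of optimal $a$ is therefore

- $\{0,\delta\}$ if $\mu(\delta)<L^3/12$;
- $\{\delta/2\}$ if $\mu(\delta)>L^3/12$;
- $[0,\delta]$ if $\mu(\delta)=L^3/12$.

The function $\mu(\delta)-(1-\delta)^3/12$ is continuous and strictly increasing. It is negative near 0 and positive near 1, so it has exactly one zero.

*Step 3: the formulas.* Below this zero, $\Delta(k,\delta)=2\cos k\delta+(q-p)\sin k\delta=0$, which is (6). Here $m=\alpha\sin(k\delta)/(kL)$, which gives the stated eigenfunction.

At or above the zero, $pq\ge1$, so the second factor of (S.10) is positive. The first factor must vanish, which is (7). For $a=b$, (S.8) gives $\beta=-\alpha$ and hence $m=0$. The roots of (6) and (7) are unique, because on $(0,\pi/\delta)$ the function $k\cot(k\delta)$ decreases and $k\tan(k\delta/2)$ increases.

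At the zero itself $k^2=12/L^3$, and (7) becomes (5). The left side of (5) increases and the right side decreases, so the zero is $\delta_*$.

Finally, by Lemma 2(b), the linear functional $v\mapsto Kv(1)-Kv(0)$ vanishes at no maximizer. The leading eigenspace on each optimal set is therefore one-dimensional. $\Box$

**Proof of Theorem 3.** Let $\mu_T(s)$ be the maximum of $\langle\mathbf v,K\mathbf v\rangle$ over $s$-sparse unit vectors. The approximation used for (S.7) applies to every sequence with $s/T\to\delta\in[c_1,c_2]$. Hence $\mu_T(s)-\mu(s/T)\to0$ uniformly. Optimality of $\widehat{\mathbf v}_{1,s}$ gives
$$|\langle\widehat{\mathbf v}_{1,s},K\widehat{\mathbf v}_{1,s}\rangle-\mu_T(s)|\le2\|\mathbf S_1/\kappa-K\|_2 .$$
Lemma 4 now yields both expansions.

Let $v$ be a maximizer at $\delta_1<\delta_2$. Since $Kv$ is strictly monotone,
$$\mu(\delta_1)=\|Kv\|_{(\delta_1)}<\|Kv\|_{(\delta_2)}\le\sqrt{\mu(\delta_1)\mu(\delta_2)} .$$
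So $\mu$ is strictly increasing. If $\gamma_{NT}=o(\kappa)$, the criterion in (3) equals $R(0)-\kappa\{\mu(s/T)+o_p(1)\}$ uniformly in $s$. Hence $\widehat s/T\to_pc_2$. $\Box$

**Proof of Theorem 4.** (i) The law of $\mathbf S$ is unchanged when time is reversed. Reversal exchanges the two optimal end sets of Theorem 2(i), so each is selected with probability tending to $1/2$.

(ii) Realize the walks as independent Brownian motions sampled on the grid and multiplied by $\sqrt T$. Then $\mathbf S/\kappa$ is the average of $N$ i.i.d. operators $\boldsymbol\eta_j\boldsymbol\eta_j'$. As $T\to\infty$, each converges in mean square, in Frobenius norm, to the corresponding operator for a centered Brownian motion. Also $\|E\mathbf S/\kappa-K\|_F=O(1/T)$. Since $\sqrt N/T\to0$, the central limit theorem in Hilbert space gives
$$\mathcal G_N:=\sqrt N(\mathbf S/\kappa-K)\longrightarrow_d\mathcal G,$$
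where $\mathcal G$ is a centered Gaussian operator. By the Skorokhod representation, we may assume that the convergence is almost sure.

Choose the sign of $v_a$ so that $Kv_a$ increases. By Lemma 3(b) and uniqueness, $a\mapsto v_a$ is continuous in $L^2$. Thus $Z(a)=\langle v_a,\mathcal Gv_a\rangle$ is continuous. The Gaussian fourth-moment formula gives its stated covariance.

Fix $a$. The function $v_a$ is smooth on each block. Average it over each cell contained in $A_a$, set it to zero on all other cells, and normalize. This gives an $s$-sparse $\mathbf w$ that tends to $v_a$ in $L^2$ and is within $O(1/T)$ of it in $L^1$. The kernel is bounded, so $\langle\mathbf w,K\mathbf w\rangle=\mu(\delta_*)+O(1/T)$. On the other hand, $\langle\widehat{\mathbf v},K\widehat{\mathbf v}\rangle\le\mu(\delta_*)$. Optimality of $\widehat{\mathbf v}$ therefore gives
$$\langle\widehat{\mathbf v},\mathcal G_N\widehat{\mathbf v}\rangle\ge\langle\mathbf w,\mathcal G_N\mathbf w\rangle-O(\sqrt N/T)\longrightarrow Z(a).$$
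By Lemma 3(b), every limit point of $\widehat a$ maximizes $Z$.

For $a_1\ne a_2$, the functions $Kv_{a_1}$ and $Kv_{a_2}$ have different top sets. Hence the correlation $r(a_1,a_2)=\langle v_{a_1},Kv_{a_2}\rangle^2/\mu(\delta_*)^2$ of $Z$ is less than one. A continuous Gaussian process on a compact metric space, all of whose increments have positive variance, almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). This proves the convergence.

For the support, fix $a$ and write $Z(\cdot)=Z(a)r(a,\cdot)+Z^\perp(\cdot)$, with $Z^\perp$ independent of $Z(a)$. Given $Z^\perp$, the maximizer tends to $a$ as $Z(a)\to\infty$. Every neighborhood of $a$ therefore has positive probability. $\Box$

## References

Atkins, J. E., Boman, E. G. and Hendrickson, B. (1998). A spectral algorithm for seriation and the consecutive ones problem. *SIAM Journal on Computing* 28, 297–310.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

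Bai, J. and Ng, S. (2004). A PANIC attack on unit roots and cointegration. *Econometrica* 72, 1127–1177.

Connor, G. and Korajczyk, R. A. (1986). Performance measurement with the arbitrage pricing theory: A new framework for analysis. *Journal of Financial Economics* 15, 373–394.

Dacorogna, B., Gangbo, W. and Subía, N. (1992). Sur une généralisation de l'inégalité de Wirtinger. *Annales de l'Institut Henri Poincaré, Analyse non linéaire* 9, 29–50.

Gao, Z. (2024). Sparse asymptotic PCA: Identifying sparse latent factors across time horizon in high-dimensional time series. arXiv:2407.09738.

Hamilton, J. D., Ma, X. and Xi, J. (2026). Principal component analysis for a mix of stationary and nonstationary variables. arXiv:2608.23732.

Journée, M., Nesterov, Y., Richtárik, P. and Sepulchre, R. (2010). Generalized power method for sparse principal component analysis. *Journal of Machine Learning Research* 11, 517–553.

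Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Krein, M. G. (1955). On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability. *American Mathematical Society Translations, Series 2* 1, 163–187.

Lamboley, J., Laurain, A., Nadin, G. and Privat, Y. (2016). Properties of optimizers of the principal eigenvalue with indefinite weight and Robin conditions. *Calculus of Variations and Partial Differential Equations* 55, 144.

Onatski, A. and Wang, C. (2021). Spurious factor analysis. *Econometrica* 89, 591–614.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *Journal of Machine Learning Research* 14, 899–925.
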